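# Adaptive Variational Bayes for Sparse Deep Neural Networks Is Robust to Misspecification and Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive spike-and-slab variational posterior that Bai, Song and Cheng proposed for regression with sparse ReLU networks. Their oracle inequality assumes that the Gaussian likelihood is correct. We prove an oracle inequality for the same procedure without this assumption. Suppose that the law of the data is at squared Hellinger distance $h^2$ from the Gaussian model, and that an adversary rewrites a fraction $\eta$ of the responses. The error bound then grows only by order $\zeta\log(e/\zeta)$, where $\zeta=h^2+\eta$, plus a nearly parametric remainder. Outliers of polynomial size enter through the logarithm of an empirical moment. With a clipped output and a uniform slab, their size is unrestricted. We show that the dependence on $\eta$ is optimal up to the logarithm, and that the result fails when the architecture is fixed in advance. For Hölder functions and for teacher networks, the exact minimax rate survives polynomially many corrupted responses.

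## 1 Introduction

Sparse Deep Neural Networks (DNNs) approximate many function classes with few parameters, and they reach nearly minimax rates in regression [3]. The right number of connections depends on the unknown target. A spike-and-slab prior lets the data determine it [4], and Variational Bayes (VB) turns the resulting inference into the maximization of an Evidence Lower Bound (ELBO).

Bai, Song and Cheng [1] analyzed this procedure with priors on the width and the sparsity. Their main result, Theorem 5.1, bounds the squared Hellinger error of the VB posterior by the best trade-off between sup-norm approximation error and network complexity. It requires exactly Gaussian errors. Some such requirement looks unavoidable, because the procedure rests on the squared loss, under which one large response can outweigh the rest of the sample.

In this paper we show that the procedure is nevertheless robust, with no change to its prior, variational family or likelihood. Let the data follow any law within squared Hellinger distance $h^2$ of the Gaussian model with regression function $f_0$. Let an adversary then replace $k$ of the $n$ responses, and put $\zeta=h^2+k/n$. For networks of depth $L$ and a sparsity penalty of order $L\log n$, our bound has the form

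$$
\inf_\theta\Big\{\|f_\theta-f_0\|_n^2+\frac{\|\theta\|_0L\log n}{n}\Big\}+\zeta\log\frac{eM}{\zeta}+\frac{L^2\log n}{n^{1-\kappa}} .
$$

Here $\kappa>0$ is arbitrarily small and $M$ is an empirical moment of order $1/2$. The middle term has no factor of $L$ or $\log n$, so the bound remains informative when a small constant fraction of the responses is corrupted.

The robustness comes from the architecture search. A subnetwork can store the corrupted responses at a prior cost proportional to their description length. Abandoning the clean data would cost more ELBO than this. We apply the general result to Hölder functions and to teacher networks, and complement it with lower bounds. As in [1], the results concern near-maximizers of the ELBO, and we make no claim about the cost of computing them.

### 1.1 Related work

Since [1], contraction rates and oracle inequalities have been obtained for other spike-and-slab procedures [2, 5], for mixtures of variational posteriors [6], for dense networks [7, 8, 10] and for Gibbs posteriors [9]. Their regression results assume uncorrupted data with Gaussian or light-tailed errors. For such data our bound has the familiar form. Our main contribution is the case $\zeta>0$.

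The theory of misspecified posteriors describes convergence to a Kullback–Leibler projection [11], which can fail [12]. Section 5 shows that our result is of a different kind. Bounds with a Hellinger or total variation approximation error are known for $\rho$-estimators [13], for $\rho$-posteriors and their variational versions [14, 15], and for network estimators built from tests [16]. These methods replace the likelihood by a robust criterion, and they avoid our factor $\log(e/\zeta)$. For Hölder classes, purpose-built estimators reach a contamination term close to $\eta^2$ [17].

Absorbing outliers into additional parameters is an established idea [18]. The closest work is on tempered overfitting. Manoj and Srebro [19] and Harel et al. [20] combine a teacher with a device that memorizes flipped labels, and obtain errors of order $\eta\log(1/\eta)$ for interpolating classifiers. See [21, 22] for further results on corrupted labels, including regression with bounded corruptions. We borrow this teacher-plus-memorizer comparison. In our setting the outliers are real-valued and possibly huge, all other responses carry noise that must not be interpolated, and the prior charges $L\log n$ for each edge. Each edge must therefore store order $L\log n$ bits.

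Our construction uses bit extraction [23] and the blockwise search of [24]. It is related to the representation of sparse integer vectors in [25, 26]. Reduced digit alphabets and the exchange of weight magnitude for network size appear in [27], and the table of short patterns is the classical "Four Russians" device. The passage from the ELBO to the risk follows the scheme of [1, 29].

### 1.2 Notations

We write $d^2(P,Q)=1-\int\sqrt{dP\,dQ}$ and $\|f\|_n^2=n^{-1}\sum_i f(X_i)^2$. Put $\omega(x)=x\log(e/x)$, with the convention $0\log(1/0)=0$. Throughout, $n\ge3$. The constants $c,C>0$ may change from line to line.

## 2 Nonparametric Regression with Corrupted Responses

Let $(X_i,Y_i^\circ)$, $i=1,\dots,n$, be independent with law $P_\star$. The covariates are uniform on $[-1,1]^p$, and the conditional law of the response is arbitrary. We observe $(X_i,Y_i)$, where

$$
\#\{i:Y_i\ne Y_i^\circ\}\le k .
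$$

The positions and values of the changes may depend on the entire sample. The procedure does not know $k$.

The working model $P_f$ is the law of $(X,f(X)+\epsilon)$ with independent $\epsilon\sim\mathcal N(0,1)$. Another known variance would change only constants. We have

$$
d^2(P_f,P_g)=\mathbb E\big[1-e^{-(f(X)-g(X))^2/8}\big]. \tag{1}
$$

### 2.1 Deep neural networks

A network of depth $L\ge2$ is a function $f_\theta=A_L\circ\sigma\circ\cdots\circ\sigma\circ A_1$, where the $A_l$ are affine and $\sigma(x)=\max(x,0)$ acts coordinatewise. The vector $\theta$ lists the weights and biases, and $\|\theta\|_0$ is the *size*. Let $\Theta_B$ be the set of networks of depth $L$ and any width with $\|\theta\|_\infty\le B$. A network of size $s$ uses at most $s$ units in each hidden layer.

Let $T(x)=\max\{-F,\min(F,x)\}$ with $1\le F\le\infty$, and put $P_\theta=P_{Tf_\theta}$. The case $F=\infty$ is the model of [1]. Finite $F$ gives the clipped networks common in later work.

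### 2.2 Spike-and-slab prior

We use the prior of [1]. Each hidden layer has width $12pN$, and $H_N$ denotes the total number of parameters. The width multiplier and the sparsity follow

$$
\pi(N,s)\propto\frac{\lambda^N}{N!}e^{-\lambda_ss},\qquad N\ge1,\quad 0\le s\le H_N .
$$

Given $(N,s)$, a support of $s$ coordinates is drawn uniformly. These coordinates are independent with slab law $\mathcal U[-B_0,B_0]$, $B_0>1$, or $\mathcal N(0,\sigma_0^2)$, and the others vanish.

We set $B=B_0$ for the uniform slab and fix any $B\ge1$ for the Gaussian slab. Both slabs are allowed when $F=\infty$. When $F<\infty$ we use the uniform slab.

## 3 Variational Inference

A member of the variational family $\mathcal Q$ fixes $N$, $s$ and a support. Its active coordinates are independent, and are uniform on subintervals of $[-B_0,B_0]$ or Gaussian, according to the slab. Up to a constant, the negative ELBO is

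$$
\mathcal L(q)=\frac12\int\sum_{i=1}^n\big(Y_i-Tf_\theta(X_i)\big)^2\,dq+\mathrm{KL}(q\|\pi).
$$

We let $\widehat q$ be any measurable, data-dependent probability measure such that

$$
\mathcal L(\widehat q)\le\inf_{q\in\mathcal Q}\mathcal L(q)+1. \tag{2}
$$

This covers the adaptive VB posterior of [1]. It also covers any larger variational family, and the exact posterior, which minimizes $\mathcal L$ over all measures.

## 4 VB Posterior Asymptotics

Fix $\kappa\in(0,1)$ and $K\ge1$, and put $\Lambda_n=L\log n+\log p$.

**Condition 4.1.** $\lambda_s\ge a\Lambda_n$ for some $a>0$.

**Condition 4.2.** $L\ge L_0$, where $L_0=L_0(\kappa,K)$ is the constant in Lemma 4.1.

When $\log p=O(L\log n)$, Condition 4.1 is the lower bound on $\lambda_s$ imposed in [1]. Condition 4.2 holds eventually whenever $L\to\infty$. Unless stated otherwise, constants depend only on $a,\lambda,B,\sigma_0,\kappa,K$.

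Fix any measurable reference function $f_0$ with $|f_0|\le F$. Define the oracle error and an empirical moment by

$$
\mathcal E_n=\inf_{\theta\in\Theta_B}\Big\{\|f_\theta-f_0\|_n^2+\frac{\lambda_s(\|\theta\|_0+1)}n\Big\},\qquad
M=1+\frac1n\sum_{i=1}^n|TY_i-f_0(X_i)|^{1/2}.
$$

The contamination error is given by $\psi_n(0)=0$ and

$$
\psi_n(x)=\frac{\lambda_s}{L\log n}\,x\log\frac{eM}{x}+\frac{\lambda_sL}{n^{1-\kappa}},\qquad 0<x\le1 .
$$

The first lemma bounds the number of edges needed to store a sparse correction.

**Lemma 4.1.** There are $L_0(\kappa,K)$ and an event $\mathcal D$, determined by the covariates and of probability at least $1-C/n$, on which the following holds. Let $L\ge L_0$, $1\le m\le n$ and $1\le M'\le n^K$. Let $y\in\mathbb Z^n$ have at most $m$ nonzero entries and satisfy $n^{-1}\sum_i|y_i|^{1/2}\le3M'$. Then some network $g$ in $\Theta_1$ with zero output bias satisfies $g(X_i)=y_i$ for all $i$ and has size at most

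$$
C\Big\{\frac{m\log(enM'/m)}{L\log n}+Ln^\kappa\Big\}.
$$

The next two lemmas concern an auxiliary sample $(X_i,Z_i)$ from $P_{f_0}^n$, with errors $\epsilon_i=Z_i-f_0(X_i)$. Fix an integer $0\le m\le n/2$ and $t\ge1$, and put $u=t+m\log(en/m)$. Call a pair $(O,Y)$ *admissible* if $O\subset\{1,\dots,n\}$, $|O|\le m$, and $Y_i=Z_i$ for $i\notin O$. For such a pair put

$$
\mathcal L_O=\frac12\sum_{i\notin O}\epsilon_i^2+\frac12\sum_{i\in O}(Y_i-TY_i)^2 .
$$

Lemma 4.2 bounds the optimal negative ELBO relative to this baseline.

**Lemma 4.2.** Assume Conditions 4.1 and 4.2. There is an event $E_1$ of probability at least $1-2e^{-t}$ such that, on $E_1\cap\mathcal D\cap\{\mathcal E_n\le1\}$, every admissible pair with $M\le n^K$ satisfies

$$
\inf_{q\in\mathcal Q}\mathcal L(q)-\mathcal L_O\le C\{n\mathcal E_n+n\psi_n(m/n)+u\}.
$$

For $m=0$, neither Condition 4.2 nor the bound on $M$ is needed.

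Lemma 4.3 converts a bound on the ELBO into a bound on the error.

**Lemma 4.3.** Assume Condition 4.1. On an event $E_2$ of probability at least $1-Ce^{-t}$, every admissible pair and every probability measure $q$ satisfy

$$
c\int\{nd^2(P_\theta,P_{f_0})+\lambda_ss\}\,dq\le\mathcal L(q)-\mathcal L_O+Cu .
$$

A coupling argument transfers these lemmas to an arbitrary $P_\star$ and yields the main result.

**Theorem 4.1.** Assume Conditions 4.1 and 4.2, and put

$$
\zeta=\min\{1,\ d^2(P_\star,P_{f_0})+k/n\}.
$$

With probability at least $1-C/n$, whenever $M\le n^K$,

$$
\int\big\{d^2(P_\theta,P_{f_0})+d^2(P_\theta,P_\star)\big\}\,d\widehat q\le C\{\mathcal E_n+\psi_n(\zeta)\}. \tag{3}
$$

If the right side is below 1, it also bounds $\lambda_s\int s\,d\widehat q/n$. When $\zeta=0$, neither Condition 4.2 nor the bound on $M$ is needed.

Theorem 5.1 of [1] concerns $\zeta=0$. In its notation $\mathcal E_n\le\xi_n^*+2\lambda_ss^*/n$, and it assumes $\lambda_ss^*=o(n\varepsilon_n^{*2})$. Under Condition 4.1 it therefore follows from (3), without Conditions 5.1–5.3 of [1]. The choice $\lambda_s\asymp L\log n$ gives the complexity term $Ls^*\log n/n$, with no further factor $\log^{2\delta}n$.

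For $F=\infty$, the restriction $M\le n^K$ admits outliers of any fixed polynomial order. For $F<\infty$ we always have $M\le1+\sqrt{2F}$, so the responses are unrestricted.

Taking $f_0$ to be a network gives an oracle inequality with the Hellinger distance on both sides.

**Corollary 4.1.** Assume Conditions 4.1 and 4.2, $\lambda_s\le a'L\log n$ and $k=0$. Let $\bar F<\infty$. Suppose either that $F=\bar F$, or that $F=\infty$ and $\mathbb E|Y_1|^{1/2}\le\bar F$. Then

$$
\mathbb E\int d^2(P_\theta,P_\star)\,d\widehat q\le C\inf_{\substack{\theta\in\Theta_B\\ \|f_\theta\|_\infty\le\bar F}}\Big\{\omega\big(d^2(P_\theta,P_\star)\big)+\frac{(\|\theta\|_0+Ln^\kappa)L\log n}{n}\Big\},
$$

where $C$ also depends on $a'$ and $\bar F$.

The law $P_\star$ need not have a density or a mean. It may, for example, contain a Cauchy component, in which case its KL divergence from every $P_\theta$ is infinite.

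## 5 The Role of Adaptive Architecture Search

Theorem 4.1 has no counterpart for a pre-specified architecture. Let $k=0$, and let $P_\star$ be the law under which

$$
Y=\epsilon+\xi/\eta,\qquad \epsilon\sim\mathcal N(0,1),\quad \xi\sim\mathrm{Bern}(\eta), \tag{4}
$$

with $X,\epsilon,\xi$ independent. Write $\mathbf 0$ and $\mathbf 1$ for the constant functions. Then $d^2(P_\star,P_{\mathbf 0})\le\eta$, while the conditional mean, and hence the KL projection, is $\mathbf 1$.

**Theorem 5.1.** Use the uniform slab and let $n\ge B_0$. Fix $N$ and $1\le s\le\min(n,H_N)$. Let $\widetilde q$ minimize $\mathcal L$, up to an error of 1, over the members of $\mathcal Q$ with this $(N,s)$. Under (4), with probability at least $1-C/n$,

$$
\int d^2(P_\theta,P_{\mathbf 1})\,d\widetilde q\le \frac{Cs\Lambda_n}{n\eta^2}.
$$

Whenever $s\Lambda_n=o(n)$, we can let $\eta\to0$ so slowly that this bound vanishes. Then $\widetilde q$ stays a constant distance from $P_\star$. In contrast, if $L^2\log n=o(n^{1-\kappa})$, Corollary 4.1 bounds the error of the adaptive posterior by $C\omega(\eta)+o(1)$.

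The example also shows what robustness costs. For small fixed $\eta$, the adaptive posterior treats the rare large responses as outliers and does not converge to the conditional mean.

## 6 Applications

In this section we assume Conditions 4.1 and 4.2 and $\lambda_s\asymp L\log n$. Constants may also depend on the constants implicit in $\asymp$, and on $F$ when it is finite.

### 6.1 Hölder smooth function

We use the following approximation theorem of Nagler [27, Theorem 3.1]. It is needed only for Corollary 6.1.

**Lemma 6.1.** Given $\alpha>0$ and $p$, there are constants $A,C$ with the following property. For all integers $W\ge2$ and $D\ge1$, every function in the unit $\alpha$-Hölder ball on $[0,1]^p$ is within uniform distance $C(W^2D^2\log W)^{-\alpha/p}$ of a network with $AD$ hidden layers, width at most $AW$ and parameters in $[-1,1]$.

**Corollary 6.1.** Let $p$ be fixed, $L\asymp\log n$, and let $f_0$ be $\alpha$-Hölder for an unknown $\alpha>0$. For large $n$, with probability at least $1-C/n$, whenever $M\le n^K$,

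$$
\int d^2(P_\theta,P_{f_0})\,d\widehat q\le C\Big\{n^{-2\alpha/(2\alpha+p)}+\zeta\log\frac{eM}{\zeta}\Big\}.
$$

Here $C$ also depends on $\alpha$, $p$ and the Hölder norm of $f_0$.

For $\zeta=0$ this removes the logarithmic factor from Corollary 6.2 of [1]. If $P_\star=P_{f_0}$, the exact minimax rate persists under $O(n^{p/(2\alpha+p)}/\log n)$ adversarial responses of polynomial size.

### 6.2 Teacher-student framework

Let $\mathcal T(s)$ be the set of functions $f_\theta$ with $\theta\in\Theta_1$, $\|\theta\|_0\le s$ and $\|f_\theta\|_\infty\le1$. Let $P_\star=P_{f_0}$ with $f_0\in\mathcal T(s)$, and let $0\le k\le n$.

**Corollary 6.2.** Suppose that $k=0$ and $s\ge1$, or that $F<\infty$ and $s\ge Ln^\kappa$. Uniformly over teachers and adversaries,

$$
\mathbb E\int d^2(P_\theta,P_{f_0})\,d\widehat q\le C\Big\{\frac{sL\log n}{n}+\omega\Big(\frac kn\Big)\Big\}.
$$

**Theorem 6.1.** There are $c,C>0$, depending only on $\kappa$, such that if $L\ge C$ and $s\ge CLn^\kappa$, every possibly randomized estimator $\widehat f$ satisfies

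$$
\sup\ \mathbb E\,d^2(P_{\widehat f},P_{f_0})\ge c\min\Big\{1,\frac{sL\log n+k}{n}\Big\}.
$$

The supremum is over $f_0\in\mathcal T(s)$ and over adversaries that change at most $k$ responses.

In this range the complexity term is exact, including its linear dependence on depth. This agrees with the tight covering number bounds of [28]. The contamination term is optimal up to the factor $\log(en/k)$.

## 7 Convergence under $L_2$ Norm

Suppose that $\|f_0\|_\infty\le\bar F<\infty$ with $0<\bar F\le F$, and let $\bar f_\theta$ be $f_\theta$ clipped at $\pm\bar F$. Clipping can only move a value closer to $f_0$. By (1) and the concavity of $1-e^{-x}$,

$$
\mathbb E_X|\bar f_\theta(X)-f_0(X)|^2\le\frac{4\bar F^2}{1-e^{-\bar F^2/2}}\;d^2(P_\theta,P_{f_0}).
$$

Our upper bounds on $d^2(P_\theta,P_{f_0})$ therefore hold in squared $L_2$ norm for clipped posterior draws. By Jensen's inequality they also hold for the mean of these draws.

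## 8 Summary

The adaptive spike-and-slab VB posterior satisfies an oracle inequality under general misspecification and adversarial corruption of the responses, although it is built on the Gaussian likelihood. We have not determined whether the factor $\log(e/\zeta)$ is necessary for this procedure, or whether the restriction $M\le n^K$ can be removed for unclipped networks. The proof uses the separation of the design points, so it does not cover corrupted covariates.

## Appendix A Technical Details

### A.1 Proof of Lemma 4.1

We build networks from modules with a bounded number of inputs and outputs. The identity $x=\sigma(x)-\sigma(-x)$ carries a number through a layer with $O(1)$ parameters. Inserting such a layer between consecutive modules makes sizes and depths additive up to an absolute constant, and it preserves any parameter bound of at least 1.

For an integer $R$ and $\rho\in[0,1]$, the *amplifier*

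$$
x\mapsto\sum_{i=1}^R\rho\{\sigma(x)-\sigma(-x)\}=\rho Rx
$$

has size at most $4R$, parameters in $[-1,1]$ and no bias. In this subsection $R=\lceil n^\kappa\rceil$.

Call $z\in\mathbb R$ *safe* if its distance from $\mathbb Z$ is at least $n^{-2}$. For safe $z$ and integer $b$,

$$
1\{z>b\}=\sigma(n^2(z-b))-\sigma(n^2(z-b)-1). \tag{5}
$$

**Lemma A.1.** Let $A$ and $\ell$ be positive integers. Let $S(z)=\sum_{i=1}^ra_i1\{z>b_i\}$, where $a_i,b_i$ are integers and $r,|a_i|,|b_i|\le n^A$. Some network of depth at most $C\ell$ and size at most $C(r/\ell+\ell R)$, with parameters bounded by $n^C$, equals $S$ at every safe point. Here $C=C(A,\kappa)$.

*Proof.* Sort the terms by $b_i$ and divide them into consecutive blocks of length $\ell$, padding the last block with zero jumps at the largest threshold. For safe $z$, the *active block* is the last one whose first threshold is below $z$, or the first block if there is none. Earlier blocks contribute their full sums to $S(z)$, and later blocks contribute nothing.

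Choose an integer $\nu=\nu(A,\kappa)$ with $R^\nu>2n^A$. In each block, write the numbers $a_i+n^A$ and $b_i+n^A$ with $\nu$ digits each in base $R$. Concatenate these digits, term by term, into $\gamma_1,\dots,\gamma_{2\nu\ell}$, and encode the block by

$$
w=\sum_i\gamma_i(2R)^{-i}\in[0,1/2).
$$

The code of the active block and the sum over earlier blocks are step functions of $z$ with at most $r/\ell$ jumps. By (5), one hidden layer of size $C(r/\ell+1)$ computes both.

The function

$$
\Phi(x)=\sum_{i=1}^{R-1}\{\sigma(2x-2i+1)-\sigma(2x-2i)\}
$$

equals $\gamma$ on $[\gamma,\gamma+1/2]$ for $\gamma=0,\dots,R-1$. Hence $w\mapsto(\Phi(2Rw),\,2Rw-\Phi(2Rw))$ returns the first digit and the code of the remaining digits, with size $O(R)$.

After $2\nu$ such steps, affine combinations of the digits give the next pair $(a_i,b_i)$. Compute $\chi=1\{z>b_i\}$ by (5), and add

$$
a_i\chi=\sigma(a_i-n^A(1-\chi))-\sigma(-a_i-n^A(1-\chi))
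$$

to the running sum. Repeating this $\ell$ times produces $S(z)$. Only a bounded number of values is carried between modules, and all parameters are bounded by $n^C$. ∎

Put $j=\lceil\log_2n\rceil$, $U=2^{3j}$, $J=2^{4j}$ and $z(x)=J(x_1+1)/2$. The *cells* are the intervals $[vU,(v+1)U)$ for $0\le v<2^j$. An interval of *level* $e\ge0$ is a half-open dyadic subinterval of a cell with length $U2^{-e}$. Its endpoints are integers when $e\le3j$.

**Lemma A.2.** Let $I_1,\dots,I_r$, with $r\le n$, be disjoint intervals of levels $e_i\le3j$, ordered from left to right. Let $v_i$ be the index of the cell containing $I_i$, and put $v_0=0$. For integers $|y_i|\le n^A$ define

$$
\mathcal C=\sum_{i=1}^r\{1+\log(1+v_i-v_{i-1})+e_i+\log(1+|y_i|)\}.
$$

If $L\ge C$, some network in $\Theta_1$ with zero output bias and size at most $C\{\mathcal C/(L\log n)+Ln^\kappa\}$ equals $\sum_iy_i1\{z(x)\in I_i\}$ whenever $z(x)$ is safe. Here $C=C(A,\kappa)$.

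*Proof.* **Encoding.** The $i$th *record* consists of $v_i-v_{i-1}$, the level $e_i$, the $e_i$-bit position of $I_i$ within its cell, and $y_i$. An integer $y$ has a prefix-free binary code of length $O(1+\log(1+|y|))$. The records therefore have prefix-free codes of total length $\mathcal C'\le C\mathcal C$.

Put $\beta=(\kappa/2)\log_2n$, and call a record *long* if its length exceeds $\beta/2$. There are at most $2\mathcal C'/\beta$ long records. Let $S_0$ be the sum of $y_i1_{I_i}$ over them.

Divide each maximal run of the other records greedily into *phrases* of total length at most $\beta$. Every phrase except the last of its run has length above $\beta/2$. Hence there are at most $4\mathcal C'/\beta+1$ phrases.

**A shared table.** Number the distinct binary strings that occur as phrases by $\mu=1,2,\dots$. There are at most $2^{\beta+1}$ of them, and each contains at most $\beta$ records. If a phrase has string $\mu$ and first record $i_1$, the function

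$$
G_\mu(z)=\sum_{i\text{ in the phrase}}y_i1\{z+Uv_{i_1}\in I_i\}
$$

depends only on $\mu$ and vanishes outside $[0,J)$. Put $G(z)=\sum_\mu G_\mu(z-J\mu)$. Its summands have disjoint supports, and it vanishes on $[0,J)$. It has at most $2\beta\,2^{\beta+1}\le Cn^\kappa$ jumps.

The convex hulls of the intervals of different phrases are disjoint. Let $S_1$ equal $J\mu-Uv_{i_1}$ on the hull of each phrase, and zero elsewhere. For $z\in[0,J)$,

$$
\sum_iy_i1\{z\in I_i\}=S_0(z)+G(z+S_1(z)). \tag{6}
$$

The functions $S_0$ and $S_1$ have at most $C(\mathcal C/\log n+1)$ jumps. All thresholds and jumps of $S_0,S_1,G$ are integers bounded by $n^C$. If $z$ is safe, so is $z+S_1(z)$.

Apply Lemma A.1 to these three functions. For any $\ell\ge1$, this computes (6) from $x$ at safe points, with depth $D\le C\ell$, parameters bounded by $W=n^C$, and size at most

$$
C\{\mathcal C/(\ell\log n)+\ell n^\kappa\}.
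$$

**Bounded parameters.** Divide all weights by $W$, and divide the biases of layer $l$ by $W^l$. The parameters now lie in $[-1,1]$, and by homogeneity the output is divided by $W^D$. Restore it with $\lceil D\log W/\log R\rceil\le C\ell$ amplifiers, of total size at most $C\ell R$.

The resulting depth is at most $C_0\ell$ for some $C_0=C_0(A,\kappa)$. Take $\ell=\lfloor L/C_0\rfloor$ and pad with identity layers to depth $L$. ∎

**Proof of Lemma 4.1.** The points $z_i=z(X_i)$ are independent and uniform on $[0,J]$. Let $e_{ii'}$ be the first level at which $z_i$ and $z_{i'}$ lie in different intervals, and let $e_i=\max_{i'\ne i}e_{ii'}$. For each integer $e\ge0$,

$$
\mathbb P(e_{ii'}>e\mid z_i)=2^{-j-e}\le2^{-e}/n .
$$

This conditional law does not depend on $z_i$. The variables $V_{ii'}=2^{e_{ii'}/4}-1$, $i<i'$, are therefore pairwise independent. Their first two moments are at most $C/n$. By Chebyshev's inequality, with probability at least $1-C/n$,

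$$
\sum_i2^{e_i/4}\le n+2\sum_{i<i'}V_{ii'}\le Cn. \tag{7}
$$

Let $\mathcal D$ be the event that (7) holds, that every $e_i\le3j$, and that every $z_i$ is safe. The last two requirements fail with probabilities at most $n^{-2}$ and $2/n$.

For each of the $r\le m$ indices with $y_i\ne0$, let $I_i$ be the interval of level $e_i$ containing $z_i$. It contains no other design point. Dyadic intervals are nested or disjoint, so the $I_i$ are disjoint. Also $|y_i|\le(3nM')^2\le n^{2K+6}$, so Lemma A.2 applies.

If $r\ge1$ nonnegative numbers $w_i$ have sum at most $CnM'$, concavity gives

$$
\sum_i\log(1+w_i)\le r\log(1+CnM'/r)\le Cm\log(enM'/m).
$$

Apply this to the cell gaps, whose sum is at most $2n$, to $2^{e_i/4}$, and to $|y_i|^{1/2}$. It follows that $\mathcal C\le Cm\log(enM'/m)$, which proves the lemma. ∎

### A.2 Proof of Lemma 4.2

We first record two standard estimates; compare [3].

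**Lemma A.3.** (i) If $\theta,\theta'$ are supported on a common set of at most $s$ coordinates, $s\ge1$, and are bounded by $W\ge1$, then

$$
\|f_\theta-f_{\theta'}\|_\infty\le L(sW)^L\|\theta-\theta'\|_\infty .
$$

(ii) For $0\le s\le n$, the class $\{Tf_\theta:\|\theta\|_0\le s,\ \|\theta\|_\infty\le n\}$, taken over all widths, has a sup-norm $1/n$-net $\mathcal N_s$ with $\log|\mathcal N_s|\le Cs\Lambda_n$.

*Proof.* The outputs of layer $l$ are bounded by $(sW)^l$. Their largest difference $\delta_l$ between the two networks satisfies

$$
\delta_l\le sW\delta_{l-1}+s(sW)^{l-1}\|\theta-\theta'\|_\infty .
$$

Induction gives (i). In (ii), the case $s=0$ is trivial. Otherwise we may take the width to be $s$. There are then at most $\{Ls(p+s+1)\}^s$ sets of $s$ coordinates. By (i), a grid of $3Ln^{2L+2}$ points in each coordinate suffices. ∎

There are at most $(en/m)^m=e^{u-t}$ sets $O$ with $|O|\le m$. Also, since $\mathbb Ee^{\epsilon_i^2/4}=\sqrt2$, with probability at least $1-e^{-t}$ we have

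$$
\sum_i\epsilon_i^2\le2n+4t. \tag{8}
$$

Define the log-likelihood ratio of the uncorrupted observations by

$$
l_O(f)=\frac12\sum_{i\notin O}\{(Z_i-f(X_i))^2-\epsilon_i^2\},\qquad l_O(\theta)=l_O(Tf_\theta).
$$

**Proof of Lemma 4.2.** Let $\theta^*$ be the first network, in a fixed enumeration of those in $\Theta_B$ with rational parameters, at which the expression defining $\mathcal E_n$ is at most $2\mathcal E_n$. It depends only on the covariates. Put $\Delta_i=Tf_{\theta^*}(X_i)-f_0(X_i)$. Since $|f_0|\le F$, we have $\sum_i\Delta_i^2\le2n\mathcal E_n$.

Let $E_1$ be the event that (8) holds and

$$
-\sum_{i\notin O}\epsilon_i\Delta_i\le\frac12\sum_{i\notin O}\Delta_i^2+u\qquad\text{for all }|O|\le m. \tag{9}
$$

Given the covariates, each inequality in (9) fails with probability at most $e^{-u}$. Hence $\mathbb P(E_1^c)\le2e^{-t}$.

**The corrected network.** For $i\in O$, define the target $Y_i'$ to be $Y_i$ if $|Y_i|\le F$, and $\operatorname{sign}(Y_i)(F+2)$ otherwise. Let $y_i$ be an integer nearest to $Y_i'-f_{\theta^*}(X_i)$. Put $y_i=0$ for $i\notin O$. Then

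$$
|y_i|\le|TY_i-f_0(X_i)|+|f_0(X_i)-f_{\theta^*}(X_i)|+3 .
$$

As $\|f_{\theta^*}-f_0\|_n^2\le2$, this gives $n^{-1}\sum_i|y_i|^{1/2}\le M-1+2^{1/4}+\sqrt3\le3M$.

Take $g$ from Lemma 4.1, or $g=0$ if $m=0$. Placing the two networks side by side gives $\theta^\dagger\in\Theta_B$ with $f_{\theta^\dagger}=f_{\theta^*}+g$. The number $\bar s=\|\theta^\dagger\|_0+1$ satisfies

$$
\lambda_s\bar s\le Cn\{\mathcal E_n+\psi_n(m/n)\}. \tag{10}
$$

The assumption $\mathcal E_n\le1$ and Condition 4.1 imply $L\le Cn$ and $\|\theta^*\|_0\le Cn$. With Lemma 4.1, it follows that $\bar s\le Cn^2$.

**The variational distribution.** Embed $\theta^\dagger$ in the architecture with $N=\bar s$, and let $q^*\in\mathcal Q$ use its support. Put $\tau=n^{-C_1L}$ for a large constant $C_1$.

For the uniform slab, let each active coordinate be uniform on an interval of length $\tau$ in $[-B_0,B_0]$ that contains the corresponding coordinate of $\theta^\dagger$. Lemma A.3(i) gives $\|f_\theta-f_{\theta^\dagger}\|_\infty\le1/n$ almost surely.

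For the Gaussian slab, use the means $\theta^\dagger_i$ and variance $\tau^2$. A standard normal variable has $L_r$ norm at most $\sqrt r$, so Lemma A.3(i) gives

$$
\int\|f_\theta-f_{\theta^\dagger}\|_\infty^2\,dq^*\le L^2\bar s^{\,2L+1}(B+\sqrt{2L+2})^{2L+2}\tau^2\le n^{-2}.
$$

In both cases, since $H_N\le L(12pN+1)^2$,

$$
\mathrm{KL}(q^*\|\pi)\le-\log\pi(\bar s,\bar s-1)+\bar s\log H_{\bar s}+\bar s\{\log(1/\tau)+C\}\le C\lambda_s\bar s. \tag{11}
$$

**The squared loss.** For $i\notin O$ we have $Tf_\theta(X_i)-f_0(X_i)=\Delta_i+w_i$, where $\int w_i^2\,dq^*\le n^{-2}$. By (8) and (9),

$$
\int l_O(\theta)\,dq^*\le\sum_{i\notin O}\Big(\Delta_i^2+\frac1{n^2}-\epsilon_i\Delta_i+\frac{|\epsilon_i|}n\Big)\le3n\mathcal E_n+Cu .
$$

An index $i\in O$ with $|Y_i|\le F$ contributes at most $\frac12(\frac12+\frac1n)^2\le1$ to $\mathcal L(q^*)-\mathcal L_O$.

If $i\in O$ and $|Y_i|>F$, the slab is uniform and $|f_\theta(X_i)-Y_i'|\le1$ almost surely. Then $Tf_\theta(X_i)=TY_i$, and the contribution is exactly zero.

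Adding these bounds to (11), and using (10) and $m\le u$, completes the proof. ∎

### A.3 Proof of Lemma 4.3

Write $d_g=d(P_g,P_{f_0})$ and $d_\theta=d(P_\theta,P_{f_0})$. For fixed $g$ and $O$,

$$
\mathbb Ee^{-l_O(g)}=1,\qquad \mathbb Ee^{-l_O(g)/2}=(1-d_g^2)^{n-|O|}\le e^{-nd_g^2/2}.
$$

Hence $\mathbb P\{l_O(g)<nd_g^2-2x\}\le e^{-x}$. Take $x=\log|\mathcal N_s|+\lambda_ss+u$, and sum over $O$, $s\le n$ and $g\in\mathcal N_s$. By Lemma A.3(ii) and Condition 4.1, with probability at least $1-Ce^{-t}$, both (8) and

$$
l_O(g)\ge nd_g^2-C(\lambda_ss+u)
$$

hold for all these choices.

If $|w|\le\delta$, then $(y-w)^2\ge(1-\delta)y^2-\delta$. Thus $\|f-g\|_\infty\le1/n$ implies

$$
l_O(f)\ge\Big(1-\frac1n\Big)l_O(g)-\frac12\Big(1+\frac1n\sum_i\epsilon_i^2\Big). \tag{12}
$$

It also implies $|d_f^2-d_g^2|\le1/n$, by (1). So there is $C_2\ge1$ such that, on $\mathcal S=\{s\le n,\ \|\theta\|_\infty\le n\}$,

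$$
l_O(\theta)\ge nd_\theta^2/2-C_2(\lambda_ss+u). \tag{13}
$$

Put $c_0=\min\{1/(32C_2),a/4\}$ and

$$
\mathcal I_O=\int\exp\{-l_O(\theta)+c_0nd_\theta^2+\lambda_ss/4\}\,d\pi .
$$

Three nonrandom sets cover the parameter space.

1. If $\theta\in\mathcal S$ and $nd_\theta^2\ge8C_2(\lambda_ss+u)$, the integrand is at most 1 by (13).
2. If $nd_\theta^2<8C_2(\lambda_ss+u)$ or $s>n$, the integrand is at most $e^{-l_O(\theta)}e^{\lambda_ss/2+u/4}$.
3. If $s\le n$ and $\|\theta\|_\infty>n$, the integrand is at most $e^{-l_O(\theta)}e^{n+\lambda_ss/4}$.

We have $\int e^{\lambda_ss/2}d\pi\le C$. Given $(N,s)$, the third set has prior probability at most $2ne^{-n^2/(2\sigma_0^2)}$ for the Gaussian slab, and at most $1\{n<B_0\}$ for the uniform slab. Both bounds are at most $Ce^{-n}$.

By Fubini's theorem, the integral over the last two sets has expectation at most $Ce^{u/4}$. Markov's inequality and a union bound over $O$ then give an event $E_2$, of probability at least $1-Ce^{-t}$, on which $\log\mathcal I_O\le Cu$ for all $|O|\le m$.

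On $E_2$, the Donsker–Varadhan inequality $\int\varphi\,dq\le\mathrm{KL}(q\|\pi)+\log\int e^\varphi d\pi$ yields

$$
\int(c_0nd_\theta^2+\lambda_ss/4)\,dq\le\int l_O\,dq+\mathrm{KL}(q\|\pi)+Cu .
$$

Finally, $|Y_i-Tf_\theta(X_i)|\ge|Y_i-TY_i|$ for every $i$. The first two terms on the right therefore sum to at most $\mathcal L(q)-\mathcal L_O$. ∎

### A.4 Proof of Theorem 4.1

The next lemma splits a Hellinger perturbation into a contamination and a perturbation with small $\chi^2$ divergence.

**Lemma A.4.** Let $h=d(P_\star,P_{f_0})$. There are a law $\bar P$ and a triple $(X,Y^\circ,Z)$ with $(X,Y^\circ)\sim P_\star$ and $(X,Z)\sim\bar P$ such that

$$
\mathbb P(Y^\circ\ne Z)\le3h^2,\qquad \int\Big(\frac{d\bar P}{dP_{f_0}}\Big)^2dP_{f_0}\le1+18h^2 .
$$

*Proof.* Expectations are under $P_{f_0}$. Let $r$ be the density of the absolutely continuous part of $P_\star$. Then

$$
2h^2=\mathbb E(\sqrt r-1)^2+(1-\mathbb Er).
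$$

Put $b(X)=1-\mathbb E[\min(r,4)\mid X]$. This is nonnegative because the two laws have the same marginal for $X$. Let $\bar P$ have density $\bar r=\min(r,4)+b(X)$.

Given $X$, the laws $P_\star$ and $\bar P$ share a component of mass $1-b(X)$. They can therefore be coupled with disagreement probability at most

$$
\mathbb Eb(X)=1-\mathbb Er+\mathbb E(r-4)_+\le\tfrac83h^2 ,
$$

where we used $(r-4)_+\le\frac43(\sqrt r-1)^2$.

The variable $\bar r-1$ is $\min(r,4)$ minus its conditional mean. Hence

$$
\mathbb E(\bar r-1)^2\le\mathbb E(\min(r,4)-1)^2\le9\,\mathbb E(\sqrt r-1)^2\le18h^2 . \qquad ∎
$$

**Proof of Theorem 4.1.** Since $d\le1$, we may assume $\mathcal E_n\le1$. Also $d^2(P_\theta,P_\star)\le2d^2(P_\theta,P_{f_0})+2\zeta$ and $a\zeta\le\psi_n(\zeta)$. It therefore suffices to bound $\int\{d^2(P_\theta,P_{f_0})+\lambda_ss/n\}\,d\widehat q$.

If $\zeta=0$, apply Lemmas 4.2 and 4.3 and (2) with $Z=Y$, $m=0$ and $t=\log n$. The result follows because $\log n\le C\lambda_s\le Cn\mathcal E_n$.

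Now let $\zeta>0$. Enlarge the probability space so that the triples $(X_i,Y_i^\circ,Z_i)$ are independent copies of the triple in Lemma A.4. Put

$$
m=k+\lceil6nh^2+\log n\rceil,\qquad t=18nh^2+2\log n .
$$

The count $V=\#\{i:Y_i^\circ\ne Z_i\}$ satisfies $\mathbb Ee^V\le e^{6nh^2}$. Thus, with probability at least $1-1/n$, the set $O=\{i:Y_i\ne Z_i\}$ has at most $m$ elements.

The function $x\log(eM/x)$ increases on $(0,1]$, while its ratio to $x$ decreases. Moreover $\min(1,m/n)\le8\max(\zeta,\log n/n)$. For $M\le n^K$ it follows that

$$
\psi_n(\min(1,m/n))\le8\psi_n(\zeta)+C\lambda_s\frac{\log n}{n}\le C\psi_n(\zeta). \tag{14}
$$

If $m>n/2$, then (14) gives $\psi_n(\zeta)\ge c$, and the theorem is trivial for large $C$. Otherwise (14) also gives $u\le Cn\psi_n(\zeta)$.

The event $E=E_1\cap E_2$ depends only on $(X_i,Z_i)_{i\le n}$. By the Cauchy–Schwarz inequality and Lemma A.4,

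$$
\bar P^n(E^c)\le\big\{P_{f_0}^n(E^c)(1+18h^2)^n\big\}^{1/2}\le C/n .
$$

The event $\mathcal D$ has the same probability under both laws. Lemmas 4.2 and 4.3 hold simultaneously for all admissible pairs, so they apply to the pair produced by the adversary. Together with (2) and (14), they give

$$
\int\{nd^2(P_\theta,P_{f_0})+\lambda_ss\}\,d\widehat q\le Cn\{\mathcal E_n+\psi_n(\zeta)\}. \qquad ∎
$$

### A.5 Proof of Theorem 5.1

Put $\tilde\epsilon_i=Y_i-1$ and $v=2\eta^{-2}$. By Hoeffding's lemma, $\mathbb Ee^{x\tilde\epsilon_i}\le e^{vx^2/2}$ for all real $x$. Let

$$
l(f)=\frac12\sum_i\{(Y_i-f(X_i))^2-\tilde\epsilon_i^2\}.
$$

Using $y^{1/v}\le1-(1-y)/v$ and (1), we obtain

$$
\mathbb Ee^{-l(g)/(2v)}\le\big(\mathbb Ee^{-(g(X)-1)^2/(8v)}\big)^n\le e^{-nd^2(P_g,P_{\mathbf 1})/v}.
$$

So, with probability at least $1-1/n$, every $g\in\mathcal N_s$ satisfies

$$
l(g)\ge2nd^2(P_g,P_{\mathbf 1})-2v\log(n|\mathcal N_s|).
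$$

By (8), $\sum_i\tilde\epsilon_i^2\le Cnv$ with probability at least $1-1/n$. The deterministic inequality (12) applies to $l$ and $\tilde\epsilon_i$. For every network of size at most $s$ in $\Theta_{B_0}$ it gives

$$
l(Tf_\theta)\ge nd^2(P_\theta,P_{\mathbf 1})-Cvs\Lambda_n. \tag{15}
$$

For all competing $q$, the divergence $\mathrm{KL}(q\|\pi)$ is the same constant plus a nonnegative slab term. Consider the network with output bias 1 and all other parameters zero, and choose any support of size $s$ containing the output bias. Let $q^*$ be uniform on intervals of length $n^{-CL}$ around this network.

By Lemma A.3(i), $\|Tf_\theta-1\|_\infty\le1/n$ under $q^*$, so $\int l\,dq^*\le Cv$. The slab term of $q^*$ is at most $CsL\log n$. Comparing $\widetilde q$ with $q^*$ gives $\int l\,d\widetilde q\le Cvs\Lambda_n$, and (15) completes the proof. ∎

### A.6 Proofs of Corollaries 4.1, 6.1 and 6.2

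**Corollary 4.1.** Apply Theorem 4.1 with $f_0=f_\theta$, for any $\theta$ in the infimum. Then $\mathcal E_n\le\lambda_s(\|\theta\|_0+1)/n$. In both cases $\mathbb EM\le C$, so $\mathbb P(M>n^K)\le C/n$ and $\mathbb E\log M\le C$. Take expectations in (3), using $d\le1$ on the exceptional event. ∎

**Corollary 6.1.** Write $f_0(x)=\varrho\,g((x+1)/2)$, with $g$ in the unit Hölder ball and $\varrho$ constant. The change of variables and the multiplication by $\varrho$ need a bounded number of layers and parameters in $[-1,1]$.

Put $V=n^{p/(2\alpha+p)}$. Apply Lemma 6.1 with $W=\lceil(V/(L^2\log n))^{1/2}\rceil$, and with $D\asymp L$ small enough that the whole network fits in depth $L$. Since $\log W\asymp\log n$, the squared approximation error is at most $CV^{-2\alpha/p}=CV/n$. The size is at most $CW^2L\le CV/(L\log n)$. Hence $\mathcal E_n\le CV/n$.

Finally, use Theorem 4.1 with $\kappa<p/(2\alpha+p)$, which is allowed for large $n$ because $L\to\infty$. The remainder $\lambda_sLn^{\kappa-1}$ is then $o(V/n)$. ∎

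**Corollary 6.2.** We have $\mathcal E_n\le2\lambda_ss/n$. If $k=0$, then $\zeta=0$. In the other case $M\le1+\sqrt{2F}$ and $\lambda_sLn^{\kappa-1}\le\lambda_ss/n$. Take expectations as for Corollary 4.1. ∎

### A.7 Proof of Theorem 6.1

For every real $x$,

$$
(1-e^{-x^2/8})+(1-e^{-(x-1)^2/8})\ge1-e^{-1/32}. \tag{16}
$$

**The complexity term.** Let the adversary do nothing. Apply Lemma A.2 at depth $L-1$ to the first $r\le n$ cells, with labels $y\in\{0,1\}^r$. Here $\mathcal C\le3r$. Append the map $x\mapsto\sigma(x)-\sigma(x-1)$.

The resulting network $f_y$ has values in $[0,1]$ and size at most $C_3\{r/(L\log n)+Ln^\kappa\}$. At safe points it equals $y_i$ on the $i$th cell and zero outside the $r$ cells. If $s\ge2C_3Ln^\kappa$, then $f_y\in\mathcal T(s)$ for

$$
r=\min\{n,\lfloor sL\log n/(2C_3)\rfloor\}\ge1 .
$$

Draw $y$ uniformly. Each cell has probability between $1/(2n)$ and $1/n$. The event that all design points are safe and none lies in the $i$th cell has probability at least $(1-2/n)^n\ge1/27$. On this event, the data are independent of $y_i$. By (1) and (16), the safe part of this cell contributes at least $c/n$ to the Bayes risk. Summing over the cells gives the lower bound $cr/n$.

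**The contamination term.** For $1\le k\le n$, let

$$
f_1(x)=\min\{1,\ (2n/k)\,\sigma(k/n-1-x_1)\}.
$$

The factor $2n/k$ needs $O(1/\kappa)$ amplifiers, so $f_1\in\mathcal T(s)$ when $C$ is large. The function is nonzero with probability $k/(2n)$ and equals 1 with probability $k/(4n)$. By Markov's inequality, the event that at most $k$ of the values $f_1(X_i)$ are nonzero has probability at least $1/2$.

Under the teacher $\mathbf 0$, let the adversary add $f_1(X_i)$ to each response on this event, and do nothing otherwise. On the event, the observations have the same law as uncorrupted observations from $f_1$. By (16), the risks under $\mathbf 0$ and $f_1$ sum to at least $ck/n$.

The larger of the two lower bounds proves the theorem. ∎
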